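# Polynomial path complexity, for integer data in fixed dimension, of an algorithm for censored regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The modal imputation algorithm of Rivero, Castillo, Zufiria and Valdés fits a linear model with $m$ coefficients to a sample in which $w$ responses are interval-censored. When the uncensored part of the design has full rank, the algorithm is a piecewise linear contraction. Under this hypothesis we bound the number of times it passes from one linear region to another. If the data and the sample size are integers of at most $L$ bits, and the real initial point has norm at most $2^L$, the whole infinite trajectory changes region at most $(2^m w)^{O(m^3)}L^{O(m^2)}$ times. The bound needs no nondegeneracy, is polynomial for fixed $m$, and is singly exponential in general. Examples with order $w^{m-1}$ changes show that the degree must grow with $m$. The proof rests on a theorem that involves no condition number and no time horizon: any orbit in the unit ball of the gradient map of a convex $C^1$ function with $N$ quadratic pieces lies within $\delta$ of a concatenation of $(2^{m^2}N\log(1/\delta))^{O(m)}$ constant sequences and orbits of single pieces.

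*Keywords:* Global dynamics; Censored regression; Piecewise linear systems; Path complexity; Gradient descent

## 1. Introduction

This paper concerns the route that an imputation algorithm follows on its way to the estimate. The algorithm was proposed by Rivero et al. [13] as a simplification of the EM algorithm [5]; see [3] for a related procedure. Each censored response is replaced by its conditional mode, and the model is refitted by least squares. It is shown in [13] that the parameter space splits into polyhedral regions, that the iteration is affine on each of them, and that it converges globally. In the numerical example of [13] the trajectories meet only a few regions. Whether this is a general phenomenon is not settled there, and Remark (iii) of that paper allows several subsystems to share even the asymptotic behaviour.

Inside a region the iterates are given by a closed formula. The number of region changes therefore measures the complexity of a trajectory, as the number of breakpoints does for a regularisation path [7,10]. For a regularisation path the number of regions is an upper bound, because no region is entered twice. An iteration can return to a region it has left, and counting regions then gives no bound.

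The algorithm is a projected gradient method in the space of completed responses. For such methods, identification of the final active set is known under nondegeneracy [9,12], and an enlarged support is identified without it [6]. The successive linear regimes are described in [15]. The bounds in these works count iterations. They grow with a condition number or an inverse margin, and so can be exponential in the length of the data even in fixed dimension. General conewise linear systems may switch infinitely often, and criteria for finite or infinite switching are given in [4,14]. In continuous time, the non-oscillation conjecture for gradient trajectories has recently been proved [16,17]. This is a finiteness statement for each trajectory. We know of no earlier polynomial bound on the number of switchings over an unlimited horizon.

We prove three results. Theorem 1 approximates any bounded orbit of the gradient map of a convex $C^1$ piecewise quadratic function by a small number of linear arcs. In fixed dimension this number is polynomial in the number of pieces and in the number of digits of accuracy, and it depends on nothing else. Theorem 2 counts all the region changes of the regression algorithm, however shallow, when the data are integers and the rank hypothesis of [13] holds. For a fixed number of covariates, the count is polynomial in the number of censored responses and in the bit length of the data and of the size of the initial point. Theorem 3 shows that the degree in the number of censored responses must be at least $m-1$.

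The main idea is to colour the state space by the approximate values of polynomially many quadratic polynomials. We show that an orbit which returns to a colour has been almost linear in the meantime. Three classical tools enter the argument: the Łojasiewicz length estimate [8], De Giorgi's variational interpolation [1], and the monotonicity of Rayleigh quotients in nonlinear power methods [2].

Section 2 recalls the model. Section 3 gives its gradient formulation and two preliminary lemmas. The colouring and Theorem 1 are in Section 4, and the exact count is in Section 5. Section 6 contains the examples, and Section 7 some final comments.

## 2. The model and its dynamic system

Consider the model $z_i=a^{\mathrm t}x_i+\text{error}$, $i=1,\dots,n$, with $a\in\mathbb R^m$ and errors that are symmetric and unimodal about zero. For $w\ge1$ indices, only an interval $(l_i,u_i]$ containing $z_i$ is known, where $-\infty\le l_i<u_i\le\infty$. The other responses are exact, and for them we put $l_i=u_i=z_i$. Let $X$ be the design matrix. As in [13], we assume throughout:

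**(H)** The vectors $x_i$ of the exact observations span $\mathbb R^m$.

The modal step imputes $z_i(a)=\operatorname{cl}_i(a^{\mathrm t}x_i)$, where $\operatorname{cl}_i(t)$ is the point of $[l_i,u_i]$ nearest to $t$. The algorithm is

$$a_{k+1}=(X^{\mathrm t}X)^{-1}X^{\mathrm t}z(a_k).\tag{1}$$

A *region* is a nonempty set obtained by choosing, for every censored $i$, one of the conditions $a^{\mathrm t}x_i\le l_i$, $\;l_i<a^{\mathrm t}x_i\le u_i$, $\;a^{\mathrm t}x_i>u_i$. Regions are cut out by at most $2w$ hyperplanes, so there are at most $(2w+1)^m$ of them. On each region, (1) is an affine map, called a *subsystem*. A *region change* is an index $k$ for which $a_k$ and $a_{k+1}$ lie in different regions.

We use the following facts from [13, Section 4]. Under (H), the map (1) is a strict contraction for the norm $\|a\|_X=|Xa|$. Its contraction factor is at most the largest spectral radius of a subsystem. Its fixed point $\hat a$ is the least squares fit to the exact data together with some of the finite endpoints $l_i,u_i$.

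Below, $|\cdot|$ is the Euclidean norm and $C$ denotes absolute constants. Logarithms in counting bounds are to base 2.

## 3. Gradient formulation of the system

Call a convex $C^1$ function $g:\mathbb R^m\to\mathbb R$ *admissible with $N$ pieces* if there are $N$ convex polynomials $g_\sigma$ of degree at most two such that, at every point $y$, some piece satisfies $g_\sigma(y)=g(y)$ and $\nabla g_\sigma(y)=\nabla g(y)$. Such a piece is *active* at $y$. An *orbit* is a sequence with $y_{k+1}=\nabla g(y_k)$. A *linear arc* is a constant sequence or an orbit of one of the affine maps $\nabla g_\sigma$.

Put $\xi_i=(X^{\mathrm t}X)^{-1/2}x_i$, so that $\sum\xi_i\xi_i^{\mathrm t}=I$. In the variable $y=(X^{\mathrm t}X)^{1/2}a$, system (1) reads

$$y_{k+1}=\sum_i\operatorname{cl}_i(\xi_i^{\mathrm t}y_k)\,\xi_i.\tag{2}$$

Each $\operatorname{cl}_i$ is continuous and nondecreasing. Hence (2) is an orbit of an admissible function with at most $(2w+1)^m$ pieces. This property is preserved by translations and dilations of $y$.

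For any admissible $g$ we write

$$f=g-\tfrac12|y|^2,\qquad f_\sigma=g_\sigma-\tfrac12|y|^2,\qquad H_\sigma=\nabla^2f_\sigma\succeq-I,$$

and we fix an orthonormal eigenbasis of each $H_\sigma$. Along an orbit, convexity gives

$$y_{k+1}-y_k=\nabla f(y_k),\qquad f(y_{k+1})-f(y_k)\ge\tfrac12|y_{k+1}-y_k|^2.\tag{3}$$

The first lemma removes the dependence on the time horizon.

**Lemma 1.** *Let $y_0,\dots,y_K$ be an orbit in the unit ball, and let $0<\delta\le1/2$. Its index set splits into $O(mN^2\log(m/\delta))$ intervals, each of one of two kinds:*

(i) *the orbit has length at most $\delta$ on the interval;*

(ii) *for some $f_0$ and $d>0$, the values $f(y_k)$ lie in $[f_0,f_0+d]$, and the interval has at most $200m^2/d$ steps.*

**Proof.** In its eigenbasis, $f_\sigma$ is a constant plus $m$ terms of the form $\frac12ht^2+ct$, with $|t|\le1$. For a nonzero term put $s=\max(|h|,|c|)$ and $v=ht+c$, so that $|v|\le2s$. If $|c|\le2|h|$, the term differs by a constant from $v^2/(2h)$, whose modulus is at most $v^2/s$. Otherwise $|v|\ge s/2$, and the term has modulus at most $5s/4\le5v^2/s$. So there is a constant $\kappa_\sigma$ with

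$$|f_\sigma-\kappa_\sigma|\le5\sum_jv_j^2/s_j$$

on the ball.

Set the index $K$ apart. Suppose that $k<K$ and that $f(y_k)$ is at distance at least $d>0$ from every $\kappa_\sigma$. Some term of an active piece then has $v^2\ge ds/(5m)$. Since $|v|\le2s$ and $|v|\le2$, we get $\min(s,1)\ge d/(20m)$. Let $\mathcal S$ consist of $1$ and all the numbers $\min(s,1)$, and let $s(d)$ be its least element that is at least $d/(20m)$. Then

$$|y_{k+1}-y_k|^2\ge d\,s(d)/(5m).\tag{4}$$

Label $k$ by the value $\kappa$ nearest to $f(y_k)$ (the smaller one in a tie), by the sign of $f(y_k)-\kappa$, and by the power of two $d$ with $d\le|f(y_k)-\kappa|<2d$. By (3), each label occupies an interval. If the sign is zero, the orbit is constant on it. Otherwise the squared steps inside the interval sum to at most $2d$. By (4) there are at most $10m/s(d)\le200m^2/d$ of them, so the interval is of kind (ii). The length of the orbit on it is at most $(20md/s(d))^{1/2}$.

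Call $d$ *small* if $d/s(d)\le\delta^2/(Cm)$. Only $O(mN\log(m/\delta))$ powers of two not exceeding $20m$ fail to be small. If $d$ is small, then $s(2d)=s(d)$. For fixed $\kappa$ and sign, merge the intervals belonging to a maximal run of consecutive small values. A step joining two of these intervals has length at most $2\sqrt d$, where $d$ is the larger of their two values. Summing geometric series shows that the merged interval is of kind (i) when $C$ is large. □

The second lemma is a quantitative relative of Thom's lemma on the signs of successive derivatives.

**Lemma 2.** *Let $q$ satisfy $\prod_{j=1}^M(\frac d{ds}-\alpha_j)\,q'=0$ on $[0,1]$, with $\alpha_j\in[-2,2]$. Suppose that*

$$|q^{(i)}(1)-q^{(i)}(0)|\le\varepsilon|q^{(i)}(0)|+\eta\qquad(0\le i<M),$$

*where $\varepsilon\le C^{-M}$. Then $|q^{(i)}(s)|\le C^M(\varepsilon|q(0)|+\eta)$ for $1\le i\le M$ and $s\in[0,1]$.*

**Proof.** Put $\zeta_i=\prod_{j<i}(\frac d{ds}-\alpha_j)\,q'$ for $1\le i\le M$. Then $\zeta'=A\zeta$, where $A$ is bidiagonal and $\|A\|\le3$. Therefore

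$$\zeta(s)=\omega_s(A)\int_0^1\zeta,\qquad\omega_s(\lambda)=\frac{\lambda e^{s\lambda}}{e^\lambda-1}.$$

The functions $\omega_s$ are holomorphic and uniformly bounded on $|\lambda|\le6$, so $\|\omega_s(A)\|=O(1)$. The change of basis between $\zeta$ and $(q',\dots,q^{(M)})$ has norm $2^{O(M)}$ in both directions. If $S$ is the maximum to be estimated, we obtain $S\le2^{O(M)}(\varepsilon|q(0)|+\varepsilon S+\eta)$. The term $\varepsilon S$ is absorbed on the left. □

## 4. Global analysis of the trajectories

Fix an interval of kind (ii), with its numbers $f_0$ and $d$. In this section, $A\lesssim B$ and $A=O_m(B)$ mean $|A|\le2^{O(m^2)}B$. We take $\varepsilon=2^{-C_0m^2}$, with $C_0$ a sufficiently large absolute constant. The implied constants do not depend on $C_0$.

Let $T\ge1$ be an integer. Call an eigenvalue $h$ of $H_\sigma$ *slow* if $|h|\le1/(2T)$, and *fast* otherwise. Let $P_\sigma$ be the orthogonal projection on the slow eigenspaces. Let $J_\sigma$ be the inverse of $H_\sigma$ on the fast eigenspaces and zero on the slow ones. Put $R_\sigma=J_\sigma+TP_\sigma$, so that

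$$\|R_\sigma\|\le2T,\qquad\|R_\sigma H_\sigma\|\le1.$$

The map $\pi_\sigma y=y-J_\sigma\nabla f_\sigma(y)$ is the orthogonal projection on the affine space $\mathcal M_\sigma=\{J_\sigma\nabla f_\sigma=0\}$. This space is invariant under $\nabla g_\sigma$. The orbits of $\nabla g_\sigma$ inside it are called *slow arcs*.

Given a piece $\tau$, define on $\mathcal M_\tau$

$$G_\sigma=\nabla f_\sigma-\nabla f_\tau,\qquad\varphi_\sigma=R_\sigma G_\sigma,\qquad\psi_\sigma=T\Big(f_\sigma-f_\tau-\tfrac12\langle G_\sigma,J_\sigma G_\sigma\rangle\Big).$$

Differentiation along $\mathcal M_\tau$ gives

$$\|\varphi_\sigma'\|=\|R_\sigma(H_\sigma-H_\tau)P_\tau\|\le2,\qquad\nabla\psi_\sigma=P_\tau\big[P_\sigma+TH_\tau(I-P_\sigma)\big]\varphi_\sigma.\tag{5}$$

The matrix multiplying $\varphi_\sigma$ has norm at most $2$. On the range of $P_\tau$, let $\Theta$ be the function $\ln(1+h)/h$ of $H_\tau$, with value $1$ at $h=0$. Let $D$ denote differentiation along the affine vector field $V=T\Theta\nabla f_\tau$ on $\mathcal M_\tau$. Its linear part $A=T\Theta H_\tau$ is symmetric, with $\|A\|\le1$.

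We now define the colouring. Represent $y_k$ by the point $(y_k,\theta_k)$ of $\mathcal B=\{|y|\le1\}\times[0,1]$, where $f(y_k)=f_0+d\theta_k$. For all $T,\tau,\sigma,\rho$, all $0\le i<M=(m+1)(m+2)/2$, and all vectors $e$ in the eigenbasis of $H_\sigma$, consider the following polynomials in $(y,\theta)$:

- (a) $\langle e,D^i\varphi_\sigma\rangle(\pi_\tau y)$;
- (b) $D^i(\psi_\sigma-\psi_\rho)(\pi_\tau y)$;
- (c) $T\big(f_0+d\theta-f_\tau(\pi_\tau y)\big)-\psi_\sigma(\pi_\tau y)$;
- (d) $\langle e,J_\sigma\nabla f_\sigma(y)\rangle$.

They have degree at most two. Up to scalar factors, they depend on $T$ only through $(P_\tau,P_\sigma,P_\rho)$, which takes at most $3m+1$ values. Thus, up to scalar factors, there are $O(m^4N^3)$ of them.

For each nonzero $Q$ in the list, take the levels $\pm(1+\varepsilon)^{-j}\max_{\mathcal B}|Q|$, where $j$ runs from $0$ until $(1+\varepsilon)^{-j}\le\varepsilon\delta^2/4$. The *colour* of a point records the sign of $Q$ minus each of its levels, for every $Q$. Two points $p,p'$ of the same colour satisfy

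$$|Q(p')-Q(p)|\le\varepsilon|Q(p)|+\varepsilon\delta^2\operatorname{osc}_{\mathcal B}Q.\tag{6}$$

Indeed, the first term suffices unless both values lie between the two innermost levels. In that case $\max|Q|\le2\operatorname{osc}Q$, and the second term suffices.

A family of $s\ge k$ polynomials of degree at most two in $k$ variables has at most $(100s/k)^k$ sign patterns [11, Theorem 6.2.1]. Hence the number of colours is at most

$$\big(2^{O(m^2)}N^3\log(1/\delta)\big)^{m+1}.\tag{7}$$

**Lemma 3.** *If two indices of the interval have the same colour, then between them the orbit is within $\delta$ of a linear arc.*

**Proof.** Renumber the two indices as $0$ and $T$. Then $Td\le200m^2$. Let $\Delta$ be the least uniform distance between $y_0,\dots,y_T$ and a slow arc of any piece, and let $\tau$ be a piece attaining it. Suppose that $\Delta>\delta$. We shall find a closer slow arc.

*Step 1: a reference curve.* Choose $b$ in the range of $P_\tau$ so that the recursion

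$$\gamma(k+1)-\gamma(k)=\nabla f_\tau(\gamma(k))+b$$

leads from $\gamma(0)=\pi_\tau y_0$ to $\gamma(T)=\pi_\tau y_T$. On the range of $P_\tau$, the powers $(I+H_\tau)^k$ with $k\le T$ have spectrum in $[1/2,2]$. So $b$ exists, and comparison with the optimal slow arc gives

$$T|b|\lesssim\Delta,\qquad|Y_k|\lesssim\Delta,\quad\text{where }Y_k=y_k-\gamma(k).$$

Extend $\gamma$ to real $t$ by $\dot\gamma=\Theta\nu$, where $\nu=\nabla f_\tau(\gamma)+b$. By the definition of $\Theta$, this equation reproduces the recursion. In the variable $s=t/T$ it becomes $d\gamma/ds=V(\gamma)+\beta$, with $\beta=T\Theta b$ and $|\beta|\lesssim\Delta$. Since $|\gamma(T)-\gamma(0)|\le2$, we also have $T|\nu|\lesssim1$.

*Step 2: the pieces change little along $\gamma$.* Put $\mu_\sigma=|\varphi_\sigma(\gamma(0))|+\Delta$. We claim that, along $\gamma$,

$$\frac{d^i\varphi_\sigma}{ds^i}\lesssim\varepsilon\mu_\sigma\qquad(1\le i\le M),\tag{8}$$

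$$\frac{d(\psi_\sigma-\psi_\rho)}{ds}\lesssim\varepsilon\big(|\psi_\sigma-\psi_\rho|(\gamma(0))+\mu_\sigma^2+\mu_\rho^2\big).\tag{9}$$

The operator $D+\partial_\beta$ acts on the polynomials of degree at most two on $\mathcal M_\tau$, a space of dimension at most $M$. Its eigenvalues are sums of at most two eigenvalues of $A$. By the Cayley–Hamilton theorem, every such polynomial, evaluated along $\gamma$, satisfies an equation as in Lemma 2.

Since $\varphi_\sigma$ is affine, $d^i\varphi_\sigma/ds^i$ differs from $D^i\varphi_\sigma$ by the constant $\varphi_\sigma'A^{i-1}\beta=O_m(\Delta)$ when $i\ge1$. By (5), the polynomials (a) have oscillation at most $4$. Now (6) and Lemma 2, applied to each component, give (8).

For $\psi_\sigma$ we have

$$\frac{d^i\psi_\sigma}{ds^i}=D^i\psi_\sigma+\sum_{j<i}\frac{d^{\,i-1-j}}{ds^{\,i-1-j}}\big(\partial_\beta D^j\psi_\sigma\big),\qquad\partial_\beta D^j=\sum_{l=0}^j\binom jlD^{j-l}\partial_{A^l\beta}.$$

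The second identity follows from $\partial_\beta D=D\partial_\beta+\partial_{A\beta}$. By (5) and (8), for $i<M$ the sum in the first identity has size $O_m(\Delta\mu_\sigma)$ and $s$-derivative $O_m(\varepsilon\Delta\mu_\sigma)$. The second identity holds with any tangent vector in place of $\beta$. It therefore also shows that $D^i\psi_\sigma\circ\pi_\tau$ has oscillation $O_m(1+\mu_\sigma)$ on the unit ball. Since $\mu_\sigma>\delta$, we have $\delta^2(1+\mu_\sigma)\le2\mu_\sigma^2$. Now (6) for the polynomials (b), together with Lemma 2, gives (9).

To take account of $b$, define along $\gamma$

$$\Phi_\sigma(t)=R_\sigma(G_\sigma-b),\qquad\Psi_\sigma(t)=T\Big(f_\sigma-f_\tau-\tfrac12\langle G_\sigma-b,J_\sigma(G_\sigma-b)\rangle\Big).$$

The difference $\Phi_\sigma-\varphi_\sigma$ is a constant of size $O_m(\Delta)$. The difference $\Psi_\sigma-\psi_\sigma$ is $\langle Tb,(I-P_\sigma)\varphi_\sigma\rangle$ plus a constant of size $O_m(\Delta^2)$. It thus has size $O_m(\mu_\sigma^2)$ and $s$-derivative $O_m(\varepsilon\mu_\sigma^2)$. As $\varepsilon$ is small, the value at $\gamma(0)$ in (9) can be replaced by the value at any other time. Hence, for all $t\in[0,T]$,

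$$\mu_\sigma\lesssim|\Phi_\sigma|+\Delta,\qquad T\dot\Phi_\sigma\lesssim\varepsilon\mu_\sigma,\qquad T(\dot\Psi_\sigma-\dot\Psi_\rho)\lesssim\varepsilon\big(|\Psi_\sigma-\Psi_\rho|+\mu_\sigma^2+\mu_\rho^2\big).\tag{10}$$

*Step 3: the potential seen from $\gamma$.* Put

$$F_t(Z)=f(\gamma(t)+Z)-\langle\nu(t),Z\rangle-f_\tau(\gamma(t)).$$

Then $F_t+\frac12|Z|^2$ is convex, and $v_k:=Y_{k+1}-Y_k=\nabla F_k(Y_k)$.

Let $\sigma$ be active at $\gamma(t)+Z$, and let $p=\nabla F_t(Z)=H_\sigma Z+G_\sigma-b$. Computing in the eigenbasis of $H_\sigma$, we find

$$\begin{aligned}
\Phi_\sigma&=R_\sigma p-R_\sigma H_\sigma Z,\\
TF_t(Z)-\Psi_\sigma&=\tfrac T2\langle p,J_\sigma p\rangle+T\langle P_\sigma p,Z\rangle-\tfrac T2\langle P_\sigma H_\sigma Z,Z\rangle,\\
\partial_t\big(TF_t(Z)-\Psi_\sigma\big)&=\big\langle\dot\Phi_\sigma,\;T(I-P_\sigma)p+P_\sigma Z\big\rangle.
\end{aligned}$$

Write $\Omega=T|p|+\Delta$. Whenever $|Z|\lesssim\Omega$, these identities and (10) yield

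$$\mu_\sigma\lesssim\Omega,\qquad TF_t(Z)-\Psi_\sigma\lesssim\Omega^2,\qquad\partial_t\big(TF_t(Z)-\Psi_\sigma\big)\lesssim\varepsilon\Omega^2/T.\tag{11}$$

For every piece $\rho$ define

$$E_{\rho,k}=TF_k(Y_k)-\Psi_\rho(k),\qquad\mathcal E_\rho=|E_{\rho,0}|+\mu_\rho^2.$$

At $k=0$ and $k=T$, the vector $Y_k$ is orthogonal to $\nu(k)$. At these two times, therefore, $E_{\rho,k}$ is the value of the polynomial (c) minus $\Psi_\rho-\psi_\rho$. That polynomial has oscillation $O_m(1+\mu_\rho)$, because $Td\lesssim1$ and $T|\nabla f_\tau(\gamma(0))|\lesssim1+\Delta$. By (6),

$$E_{\rho,T}-E_{\rho,0}\lesssim\varepsilon\mathcal E_\rho.\tag{12}$$

*Step 4: the potential is almost increasing.* For $k\le t<k+1$, use the variational interpolation

$$W(t)=\min_Z\Big\{F_t(Z)+\frac{|Z-Y_{k+1}|^2}{k+1-t}\Big\}.$$

The function being minimised is strongly convex. Its minimiser satisfies $Z=Y_{k+1}-\frac12(k+1-t)p$, so (11) applies to it. Moreover,

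$$W=F_t(Z)+\tfrac14(k+1-t)|p|^2,\qquad\dot W=\partial_tF_t(Z)+\tfrac14|p|^2.$$

Convexity gives $F_k(Z)\ge F_k(Y_k)+\frac12|v_k|^2-\frac12|Z-Y_{k+1}|^2$ for every $Z$. Consequently

$$W(k)\ge F_k(Y_k)+\tfrac12|v_k|^2,\qquad\limsup_{t\uparrow k+1}W(t)\le F_{k+1}(Y_{k+1}).\tag{13}$$

Fix any piece $\rho$ and put $E(t)=TW(t)-\Psi_\rho(t)$. For the active piece $\sigma$, (11) gives $|\Psi_\sigma-\Psi_\rho|\le|E|+O_m(\Omega^2)$. By (10) and (11), between integers,

$$\dot E\ge\tfrac14T|p|^2-O_m\big(\varepsilon(\Omega^2+|E|+\mu_\rho^2)/T\big)\ge-O_m\big(\varepsilon(|E|+\mu_\rho^2)/T\big).$$

Thus $\int_0^E du/(|u|+\mu_\rho^2)$ decreases by a total of at most $O_m(\varepsilon)$ between the integers. By (13) it can only jump upwards at the integers. By (12), its net change from the value at $E_{\rho,0}$ to the value at $E_{\rho,T}$ is $O_m(\varepsilon)$. Its total variation is therefore $O_m(\varepsilon)$. Since $E$ jumps by at least $T|v_k|^2/2$ at time $k$, we conclude that, for every $\rho$ and $k$,

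$$E_{\rho,k}-E_{\rho,0}\lesssim\varepsilon\mathcal E_\rho,\qquad T\sum_{j<T}|v_j|^2\lesssim\varepsilon\mathcal E_\rho.\tag{14}$$

*Step 5: a closer slow arc.* Choose $k<T$ minimising $|v_k|$, and let $\sigma$ be active at $y_k$. By (14), $T^2|v_k|^2\lesssim\varepsilon\mathcal E_\sigma$. Apply (11) at $t=k$, $Z=Y_k$, and then (14) again. This gives $\mathcal E_\sigma\lesssim\varepsilon\mathcal E_\sigma+\Delta^2$, so $\mathcal E_\sigma\lesssim\Delta^2$.

Put $\eta=\sqrt\varepsilon\,\Delta$. By (14) and the Cauchy–Schwarz inequality, $\sum|v_j|\lesssim\eta$. Hence the sequence $\tilde y_j=\gamma(j)+Y_k$ is within $O_m(\eta)$ of $y_j$. Its defect with respect to the piece $\sigma$ is $\omega_j=\nabla f_\sigma(\tilde y_j)-(\tilde y_{j+1}-\tilde y_j)$, and

$$R_\sigma\omega_j=R_\sigma v_k+\Phi_\sigma(j)-\Phi_\sigma(k)\lesssim\eta.\tag{15}$$

Let $e$ be a basis eigenvector of $H_\sigma$ with fast eigenvalue $h$, and put $c_j=\langle e,J_\sigma\nabla f_\sigma(\tilde y_j)\rangle$. By (15), and by (6) for the polynomial (d),

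$$c_{j+1}=(1+h)c_j+O_m(|h|\eta),\qquad|c_T-c_0|\le\varepsilon|c_0|+O_m(\eta).$$

If $h<0$, then $c_j=(1+h)^jc_0+O_m(\eta)$ and $0\le(1+h)^T\le2/3$. If $h>0$, then $c_j=(1+h)^{j-T}c_T+O_m(\eta)$ and $(1+h)^{-T}\le2/3$. In both cases it follows that $c_j\lesssim\eta$ for all $j$. So $\tilde y_j$ is within $O_m(\eta)$ of $\pi_\sigma\tilde y_j$.

The sequence $\pi_\sigma\tilde y_j$ has defect $P_\sigma\omega_j\lesssim\eta/T$. It is therefore within $O_m(\eta)$ of the slow arc with the same initial point. By the definition of $\Delta$, we get $\Delta\lesssim\sqrt\varepsilon\,\Delta$. This is impossible when $C_0$ is large. □

**Theorem 1.** *Let $g$ be admissible with $N$ pieces on $\mathbb R^m$, let $y_0,\dots,y_K$ be an orbit in the unit ball, and let $0<\delta\le1/2$. The index set can be split into at most*

$$\big(2^{m^2}N\log(1/\delta)\big)^{Cm}\tag{16}$$

*intervals, on each of which the orbit is within $\delta$ of a linear arc. The bound is independent of $K$ and of the coefficients of $g$.*

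**Proof.** Apply Lemma 1. On an interval of kind (i), use a constant arc. In an interval of kind (ii), form a block running from the first index to the last index of the same colour, and repeat with what remains. No colour starts two blocks, so (7) bounds the number of blocks. Each block is a single index or is covered by Lemma 3. □

**Corollary 1.** *In the setting of Theorem 1, let $\ell_1,\dots,\ell_p$ be affine functions with $|\nabla\ell_i|\le1$. After enlarging $C$, the index set can be split into at most $p$ times (16) intervals with the following property. On each interval, each sequence $\ell_i(y_k)$ is always positive, always negative, or always at most $\delta$ in modulus.*

**Proof.** Use Theorem 1 with accuracy $\delta/2$. Along a linear arc, the increments of $\ell_i$ are sums of at most $m$ geometric sequences with nonnegative ratios. After the first step, such a sum vanishes identically or changes sign at most $m-1$ times. So $\ell_i$ passes the levels $\pm\delta/2$ only $O(m)$ times along the arc. Cut at these times. □

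**Corollary 2.** *Assume* (H), *and let the data and $a_0$ be arbitrary real numbers. For $0<\delta\le1/2$, the infinite trajectory of* (1) *splits into at most $(2^mw)^{Cm^2}(\log(1/\delta))^{Cm}$ stretches. On each stretch it is within $\delta\|a_0-\hat a\|_X$, in the norm $\|\cdot\|_X$, of a constant or of a trajectory of one subsystem.*

**Proof.** Translate and rescale (2). By contraction the orbit stays in the unit ball, and a tail of it is within $\delta$ of the fixed point. Apply Theorem 1 to the rest. □

**Remarks.** (i) Corollary 2 involves neither the contraction factor nor the position of $\hat a$ relative to the boundaries of the regions.

(ii) Theorem 1 does not require a contraction. Let $U$ be any $C^1$ function with $N$ quadratic pieces, convex or not. Gradient descent on $U$ with step $s>0$ is an orbit of $\frac12|y|^2-sU$. This function is admissible when $s\nabla^2U_\sigma\preceq I$ for every piece. By Corollary 1, a descent trajectory contained in the unit ball traverses any given slab of width $2\delta$ at most (16) times. The bound does not depend on $s$. By convergence of Euler's method it holds, with a larger $C$, for the gradient flow of $U$ as well.

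## 5. Exact count of the region changes

Theorem 1 does not see crossings of depth less than $\delta$. We show that such crossings are governed by a homogeneous system, to which the theorem can be applied again after rescaling.

**Lemma 4.** *Let $g$ be admissible and positively homogeneous of degree two, with $N$ pieces $\frac12y^{\mathrm t}B_\sigma y$. Let $y_0,\dots,y_K$ be an orbit with $y_1\ne0$. Then no $y_k$ vanishes. The index set splits into $O(mN)$ intervals, on each of which $|y_k|/\lambda^k$ varies by a factor of at most $e^4$, for some $\lambda>0$.*

**Proof.** Put $r_k=2g(y_k)/|y_k|^2$ and $\varrho_k=|y_{k+1}|/|y_k|$. Euler's identity gives $2g(y_k)=\langle y_k,y_{k+1}\rangle$, so $r_k\le\varrho_k$. Convexity at the point $sy_k$ gives $g(y_{k+1})\ge s|y_{k+1}|^2-s^2g(y_k)$ for all $s>0$. Optimising in $s$ yields $r_kr_{k+1}\ge\varrho_k^2$. Inductively, no iterate vanishes, and

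$$0<r_k\le\varrho_k\le r_{k+1}.$$

Let $\Sigma$ be the set of all eigenvalues of all the $B_\sigma$. Each $r_k$ lies in its convex hull. The indices at which $r_k$ equals a given $\lambda\in\Sigma$ form an interval, on which $|y_k|/\lambda^k$ is constant.

Suppose now that $\alpha<r_k<\beta$, with $\alpha,\beta$ consecutive in $\Sigma$. Every piece satisfies $(B_\sigma-\alpha I)(B_\sigma-\beta I)\succeq0$, so $\varrho_k^2\ge(\alpha+\beta)r_k-\alpha\beta$. Hence

$$r_{k+1}-r_k\ge(r_k-\alpha)(\beta-r_k)/r_k.$$

Consider the interval of indices for which $r_k$ lies in one half of $(\alpha,\beta)$, and let $\lambda$ be the adjacent endpoint. Summing over all but the last index gives $\sum|r_k-\lambda|/r_k\le1$. Set the last two indices apart as singletons. If $\lambda=\alpha$, the terms of the sum are nondecreasing, so the remaining ones are at most $1/2$. For either endpoint, then, the remaining indices satisfy $|\ln(r_k/\lambda)|\le2|r_k-\lambda|/r_k$. Since $r_k\le\varrho_k\le r_{k+1}$, the sum of $|\ln(\varrho_k/\lambda)|$ over the steps between them is at most $4$. □

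We say that a problem has *size $L\ge2$* if $n$, the entries of $X$, the exact responses and the finite endpoints are all integers of modulus at most $2^L$, and if $|a_0|\le2^L$. The initial point need not be rational. Rational data can be multiplied by a common denominator without altering (1).

**Theorem 2.** *Assume* (H). *In a problem of size $L$, the infinite trajectory of* (1) *has at most*

$$(2^mw)^{Cm^3}L^{Cm^2}$$

*region changes.*

**Proof.** It suffices to treat an arbitrary finite part of the trajectory. We take $\delta=2^{-C_1m^3L}$, with $C_1$ a large absolute constant. The letter $\Pi$ stands for a quantity of the form $(2^mw)^{O(m^2)}L^{O(m)}$.

*Step 1: reduced systems.* Let $\mathcal O$ and $\mathcal N$ be disjoint sets of censored indices. For $i\in\mathcal N$, let $\chi_i$ be either $\max(\cdot,0)$ or $\min(\cdot,0)$. Put

$$B=\sum_{i\in\mathcal O}\xi_i\xi_i^{\mathrm t},\qquad\mathcal V=\operatorname{span}\{B^j\xi_i:\ i\in\mathcal N,\ 0\le j<m\}.$$

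The space $\mathcal V$ is invariant under $B$. The *reduced system* is

$$y_{k+1}=By_k+\sum_{i\in\mathcal N}\chi_i(\xi_i^{\mathrm t}y_k)\,\xi_i,\qquad y_k\in\mathcal V.\tag{17}$$

It satisfies the hypotheses on $g$ in Lemma 4, with at most $(w+1)^m$ pieces. All its matrices lie between $0$ and $I$, so $|y_k|$ is nonincreasing.

The vectors $B^j\xi_i$ have norm at most $1$. Their inner products are rational, with denominator dividing $\det(X^{\mathrm t}X)^{2m}\le2^{O(m^2L)}$. A basis of $\mathcal V$ chosen among them therefore has Gram determinant at least $2^{-O(m^3L)}$. It follows that

$$\max_{i\in\mathcal N,\ j<m}|\xi_i^{\mathrm t}B^jy|\ge2^{-O(m^3L)}|y|\qquad(y\in\mathcal V).\tag{18}$$

*Step 2: induction on the dimension.* Let $\mathsf n(p)$ be the supremum, over all finite orbits of reduced systems with $\dim\mathcal V\le p$, of the number of steps at which some $\operatorname{sign}(\xi_i^{\mathrm t}y_k)\in\{-1,0,1\}$, $i\in\mathcal N$, changes. Clearly $\mathsf n(0)=0$. We claim that

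$$\mathsf n(p)\le\Pi\,\big(\mathsf n(p-1)+m+1\big).\tag{19}$$

We may assume $y_1\ne0$. On each interval of Lemma 4, a constant multiple of $y_k/\lambda^k$ is an orbit of the admissible function $g/\lambda$, with norms in $[e^{-4},1]$. Apply Corollary 1 to it, with the functions $\xi_i^{\mathrm t}y$. This produces $\Pi$ intervals in all. On each of them there is a set $\mathcal N'\subseteq\mathcal N$ such that

$$|\xi_i^{\mathrm t}y_k|\le e^4\delta|y_k|\qquad(i\in\mathcal N'),$$

while the other indices of $\mathcal N$ keep a strict sign. For those other indices, $\chi_i$ acts as zero or as the identity. Add to $\mathcal O$ the ones for which it acts as the identity, and denote the new objects by $\mathcal O',B',\mathcal V'$. The recursion (17) holds on the interval with $B'$ and $\mathcal N'$. Since $\mathcal V$ is invariant under $B'$, we have $\mathcal V'\subseteq\mathcal V$.

An interval with at most $m$ indices contributes at most $m$ changes. In a longer one, every step satisfies $|y_{k+1}-B'y_k|\le we^4\delta|y_k|$. At its first index we thus have

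$$|\xi_i^{\mathrm t}(B')^jy_k|\le(mw+1)e^4\delta|y_k|\qquad(i\in\mathcal N',\ j<m).$$

By (18) and the choice of $\delta$, the nonzero vector $y_k\in\mathcal V$ does not belong to $\mathcal V'$. So $\dim\mathcal V'<\dim\mathcal V$. The orthogonal projection on $\mathcal V'$ commutes with $B'$ and preserves $\xi_i^{\mathrm t}y$ for $i\in\mathcal N'$. It maps our sequence to an orbit of the smaller reduced system with the same sign changes. This proves (19).

*Step 3: the original system.* The least squares formula for $\hat a$ shows that $\|a_0-\hat a\|_X\le2^{O(mL)}$. After rescaling (2), Corollary 1 gives $\Pi$ intervals with the following property. For each finite endpoint $\vartheta$ of a censored observation $i$, the quantity $a_k^{\mathrm t}x_i-\vartheta$ either keeps a strict sign or stays at most $\delta$ in modulus.

Fix such an interval with more than $m$ indices. Let $\mathcal N$ be the set of observations having an endpoint $\vartheta_i$ of the second type. This endpoint is unique, because endpoints are integers. On the interval, (2) takes the form

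$$y_{k+1}=\mathcal Ty_k+\sum_{i\in\mathcal N}\chi_i(\xi_i^{\mathrm t}y_k-\vartheta_i)\,\xi_i.$$

Here $\mathcal T$ is an affine map whose linear part is a matrix $B$ as in Step 1. The first point of the interval satisfies the linear equations

$$\xi_i^{\mathrm t}\mathcal T^jy=\vartheta_i\qquad(i\in\mathcal N,\ 0\le j\le m)\tag{20}$$

with error at most $(mw+1)\delta$.

In the variable $a$, and after multiplication by $\det(X^{\mathrm t}X)^m$, these equations have integer coefficients of size $2^{O(m^2L)}$. If they were inconsistent, some $m+1$ or fewer of them would be inconsistent. Cramer's rule would then force an error of at least $2^{-O(m^3L)}$ at every point. So (20) has a solution $y^*$.

By the Cayley–Hamilton theorem for the affine map $\mathcal T$, the point $\mathcal Ty^*$ is also a solution. Hence $\mathcal Ty^*-y^*$ is orthogonal to $\mathcal V$. The projection of $y_k-y^*$ on $\mathcal V$ is therefore an orbit of (17), and every region change within the interval is one of its sign changes.

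The total number of region changes is at most $\Pi(\mathsf n(m)+m+1)$. By (19), this is at most $(2^mw)^{O(m^3)}L^{O(m^2)}$. □

In particular, for rational data satisfying (H), every trajectory ends in a single region. One subsystem then governs its asymptotic behaviour, even when $\hat a$ lies on the boundary of several regions.

## 6. A family of examples

The construction below composes zigzag functions through weakly coupled least squares terms. It is in the spirit of the recursive lower bounds for regularisation paths [7,10].

**Theorem 3.** *For all $m\ge2$ and $q\ge1$, there is a problem satisfying* (H), *with $w=2q(m-1)+1$ and size $L=O(m^2\log(2q))$, whose trajectory has at least $(2q-1)(2q)^{m-2}$ region changes.*

**Proof.** Iteration (1) can be written as $a_{k+1}=a_k-(X^{\mathrm t}X)^{-1}\nabla U(a_k)$, where

$$U(a)=\tfrac12\sum_i\operatorname{dist}(a^{\mathrm t}x_i,[l_i,u_i])^2.$$

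We specify the data by specifying $U$. Write $a=(t_0,\dots,t_{m-1})$. With $i$ running over $1,\dots,2q$, put

$$S(t)=\tfrac12\sum_{i\text{ odd}}(t-i)_+^2+\tfrac12\sum_{i\text{ even}}(i-t)_+^2,\qquad\Gamma(t)=t+S'(t).$$

On the successive unit intervals of $[0,2q]$, the slope of $\Gamma$ alternates between $q+1$ and $q+2$. Hence $\Gamma(2q)-\Gamma(0)=q(2q+3)$. Also, the function $(2q+3)t-2(\Gamma(t)-\Gamma(0))$ runs between $0$ and $1$ exactly $2q$ times on $[0,2q]$. Define affine functions with integer coefficients by

$$\begin{aligned}
p_1&=\Gamma(0)+q(2q+3)\,t_0,\\
p_{j+1}&=\Gamma(0)+q(2q+3)\big[(2q+3)t_j-2(p_j-\Gamma(0))\big].
\end{aligned}$$

The triangular system $\Gamma(t_j)=p_j$, $1\le j<m$, has a unique solution $t^*(t_0)$. As $t_0$ runs over $[0,1]$, the coordinate $t_j^*$ sweeps $[0,2q]$ exactly $(2q)^{j-1}$ times.

For positive integers $A$ and $Z$, take

$$U(a)=\tfrac12(t_0-Z)^2+\sum_{j=1}^{m-1}A^{2(m-1-j)}\Big[\tfrac12(p_j-t_j)^2+S(t_j)\Big].$$

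This comes from $m$ linearly independent exact observations and $2q(m-1)$ censored ones, all with integer data. Let $t^\circ(t_0)$ minimise $U$ for fixed $t_0$. It satisfies

$$\Gamma(t_j)-p_j=-\sum_{i>j}A^{-2(i-j)}(p_i-t_i)\,\partial p_i/\partial t_j.$$

Since $\Gamma'\ge1$ and the left side is triangular, for $t_0\in[0,1]$ we get

$$|t^\circ-t^*|\le(2q)^{O(m)}A^{-2}\big(1+|t^\circ-t^*|\big).$$

A choice $A=(2q)^{O(m)}$ makes $|t^\circ-t^*|\le1/8$. A choice $Z=(2q)^{O(m^2)}$ then puts the minimiser of $U$ in the half-space $t_0>1$.

Finally, add one observation with covariate $(\Lambda,0,\dots,0)$ and interval $(-\infty,\infty)$. It leaves $U$ unchanged. Start at $a_0=(0,t^\circ(0))$. The descent inequality $\|a_{k+1}-a_k\|_X^2\le2(U(a_k)-U(a_{k+1}))$ shows that each step changes $t_0$ by at most $\eta=\sqrt{2U(a_0)}/\Lambda$.

By the normal equations, the other coordinates make one step of the algorithm with $t_0$ frozen, up to an error of $(2q)^{O(m^2)}\eta$. The frozen algorithm does not depend on $\Lambda$. Its exact observations form a triangular integer matrix with entries of size $(2q)^{O(m)}$, so its contraction factor is at most $1-(2q)^{-O(m^2)}$. Its fixed point $t^\circ$ is $(2q)^{O(m^2)}$-Lipschitz in $t_0$. The trajectory therefore stays within $(2q)^{O(m^2)}\eta$ of the graph of $t^\circ$.

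Take $\Lambda=(2q)^{O(m^2)}$ large enough, and consider the values of $t_0\in[0,1]$ at which $t^*_{m-1}$ is one of $\frac12,\frac32,\dots,2q-\frac12$. When the trajectory first passes such a value, $t_{m-1}$ is within $1/4$ of the corresponding half-integer. Different half-integers give different regions. Each of the $(2q)^{m-2}$ sweeps thus forces $2q-1$ region changes. □

For fixed $m$ this gives order $w^{m-1}$ changes with $L=O(\log w)$. For $q=1$ it gives $2^{m-2}$ changes with $2m-1$ censored observations.

## 7. Concluding remarks

Under (H), and for integer data, the worst-case number of region changes of the modal algorithm is polynomial in $w$ and $L$ for each fixed $m$. When $m$ is part of the input, it is at least exponential in $m$ and at most exponential in a polynomial of the input size. For arbitrary real data, a polynomial number of linear arcs describes the trajectory to any prescribed number of digits when $m$ is fixed, however slowly the algorithm converges.

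Two questions are not answered here. The exponent of $w$ has only been located between $m-1$ and $O(m^3)$. Also, integrality is used only to bound the size of the trajectory, to obtain (18), and to solve (20). We do not know whether the factor depending on $L$ can be removed while keeping a bound polynomial in $w$.

## References

[1] L. Ambrosio, N. Gigli, G. Savaré, Gradient Flows in Metric Spaces and in the Space of Probability Measures, 2nd ed., Birkhäuser, Basel, 2008.

[2] D.W. Boyd, The power method for $\ell^p$ norms, Linear Algebra Appl. 9 (1974) 95–101.

[3] L. Breiman, Y. Tsur, A. Zemel, On a simple estimation procedure for censored regression models with known error distributions, Ann. Statist. 21 (1993) 1711–1720.

[4] J. Daafouz, J. Lohéac, I.-C. Morărescu, R. Postoyan, Discrete-time conewise linear systems with finitely many switches, IEEE Trans. Automat. Control 70 (2025) 3665–3680.

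[5] A.P. Dempster, N.M. Laird, D.B. Rubin, Maximum likelihood from incomplete data via the EM algorithm, J. Roy. Statist. Soc. B 39 (1977) 1–38.

[6] G. Garrigos, L. Rosasco, S. Villa, Thresholding gradient methods in Hilbert spaces: support identification and linear convergence, arXiv:1712.00357.

[7] B. Gärtner, M. Jaggi, C. Maria, An exponential lower bound on the complexity of regularization paths, J. Comput. Geom. 3 (2012) 168–195.

[8] K. Kurdyka, On gradients of functions definable in o-minimal structures, Ann. Inst. Fourier 48 (1998) 769–783.

[9] J. Liang, J. Fadili, G. Peyré, Activity identification and local linear convergence of forward–backward-type methods, SIAM J. Optim. 27 (2017) 408–437.

[10] J. Mairal, B. Yu, Complexity analysis of the Lasso regularization path, in: Proc. 29th International Conference on Machine Learning, 2012.

[11] J. Matoušek, Lectures on Discrete Geometry, Springer, New York, 2002.

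[12] J. Nutini, M. Schmidt, W. Hare, "Active-set complexity" of proximal gradient: How long does it take to find the sparsity pattern?, arXiv:1712.03577.

[13] C. Rivero, Á. Castillo, P.J. Zufiria, T. Valdés, Global dynamics of a system governing an algorithm for regression with censored and non-censored data under general errors, J. Comput. Appl. Math. 166 (2004) 535–551.

[14] J. Shen, L. Han, J.-S. Pang, Switching and stability properties of conewise linear systems, ESAIM Control Optim. Calc. Var. 16 (2010) 764–793.

[15] S. Tao, D. Boley, S. Zhang, Local linear convergence of ISTA and FISTA on the LASSO problem, arXiv:1501.02888.

[16] Non-oscillation of real analytic gradient trajectories, preprint, arXiv:2612.21513, 2026.

[17] Non-oscillation of gradient trajectories for definable potentials, preprint, arXiv:2612.33902, 2026.
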